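\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\mbZ}{{\mathbb{Z}}}
\newcommand{\mbR}{{\mathbb{R}}}
\newcommand{\mcA}{{\mathcal{A}}}
\newcommand{\mcB}{{\mathcal{B}}}
\newcommand{\mcN}{{\mathcal{N}}}
\newcommand{\mcP}{{\mathcal{P}}}
\newcommand{\mcU}{{\mathcal{U}}}
\newcommand{\cov}{{\mathrm{cov}}}
\newcommand{\var}{{\mathrm{var}}}
\newcommand{\med}{{\mathrm{med}}}
\newcommand{\lcm}{{\mathrm{lcm}}}
\newcommand{\sgn}{{\mathrm{sgn}}}
\newcommand{\Esp}{{\mathrm{E}}}
\newcommand{\Prob}{{\mathrm{P}}}
\newcommand{\what}{\widehat}
\newcommand{\wtilde}{\widetilde}
\newcommand{\eop}{\hfill{\small$\Box$}\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof\, }}{\eop}

\begin{document}

\noindent
\textbf{\huge Sharp lower bounds}

\smallskip\noindent
\textbf{\huge for explosive PAR(1) time series}

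\smallskip\noindent
\textbf{\huge with unknown period}

\vspace{10mm}

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract : }
We study how accurately an explosive periodic autoregression $X_k=a_kX_{k-1}+u_k$ can be estimated when its period $P$ is not given. Let $\phi=a_1\cdots a_P$. If $n$ periods are observed and $P$ is known, the error on the coefficients has order $|\phi|^{-(n-1)}$, uniformly in $P$. We show that the best uniform order becomes $|\phi|^{-(n-2)}$ when $P$ is unknown. The lower bound holds for independent Gaussian innovation. A single estimator attains it for bounded, uniformly explosive coefficients and any innovation with bounded second moments, provided that the explosive component does not degenerate.

For a stationary, strongly mixing Gaussian innovation of known law we obtain exact constants for the growth rate $P^{-1}\log|\phi|$. With $T$ observations, coefficients in $[\rho,K]$, $\rho>1$, and $P\leq M$, where $M\to\infty$ and $M=o(T)$, we find the limit of the minimax probability that the normalized error exceeds $t$, for all $t\geq(2/(\rho^2-1))^{1/2}$. The scale is $\rho^{2M-T}/M^2$. For fixed $M$, an estimator whose limiting distribution is stable under local perturbations of $a\equiv\rho$ must accept the much larger scale $\rho^{3M^2/\pi^2+O(M\log M)-T}$.

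\bigskip\noindent
\textbf{M.S.C 2020:} 62M10, 62C20, 62F12.

\section{Introduction}
In economic, climatic and mechanical records the season often acts on the dynamics of a series, and not only on its mean (see e.g. Franses and Paap 2004; Gardner et al. 2006). The basic model for this effect is the periodic autoregression of order 1, or PAR(1), whose coefficients $a_k$ repeat with some period $P$. It is explosive when the product $\phi$ of the coefficients over one period satisfies $|\phi|>1$.

For $P=1$ the limit theory of the least squares estimator (LSE) goes back to White (1958) and Anderson (1959), and Blumensaat (2026) gives a recent treatment under dependence. Koul and Pflug (1990) obtain the limit experiment and adaptive estimators for independent innovation. For general $P$, Dehay (2015) proves that the errors of the LSE of $a_1,\dots,a_P$ and of two estimators of $\phi$, computed from $n$ periods and multiplied by $\phi^n$, converge in distribution under strong mixing. This extends results of Aknouche (2013) for independent innovation. In all these works the period is given to the statistician.

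An unknown integer period has been studied in regression with a periodic mean (Sun et al. 2012; Vogt and Linton 2014). Without noise the problem is combinatorial. Two sequences with periods $P$ and $Q$ coincide once they agree at $P+Q-\gcd(P,Q)$ consecutive places (Fine and Wilf 1965), and Tenneti and Vaidyanathan (2018) determine the data length needed to identify a period from a list. In an explosive series the information in an observation grows exponentially with its date. This combinatorial length therefore enters the \emph{exponent} of the error, however long the record is.

In this work we determine how much of the known-period theory survives when $P$ is unknown. We estimate the coefficients and the growth rate $\lambda=P^{-1}\log|\phi|$ which, unlike $\phi$, is the same for all the periods of a given sequence. Under the assumptions stated in Sections~\ref{sect:rates}--\ref{sect:regular}, for $T$ observations, coefficients close to $\rho>1$ and periods at most $M$, the optimal orders of the error on $\lambda$ are as follows.
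\begin{center}
\begin{tabular}{|l|c|}
\hline
period known to be $M$ & $\rho^{M-T}/M$\\
period unknown, all estimators & $\rho^{2M-T}/M^2$\\
period unknown, regular estimators & $\rho^{3M^2/\pi^2+O(M\log M)-T}$\\
\hline
\end{tabular}
\end{center}
Our main result, Theorem~\ref{thrm:exact}, gives the exact minimax constant in the second line at high confidence levels, for Gaussian innovation and $M\to\infty$, $M=o(T)$. The third line, where $T\to\infty$ with $M$ fixed, is the price of a limiting distribution that is insensitive to local changes of the coefficients.

Our parameter set is a union of convex sets. Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals on such unions, in Gaussian shift and related models, by combining one estimator for each pair of sets. We borrow this idea, and in particular the min--max aggregation with offsets of Juditsky and Nemirovski. Their general bounds are optimal up to factors that grow logarithmically with the number of sets. To reach the exact constant we use a property of periodic sequences: when a third period is compatible with the data, the two longest periods predict almost the same next coefficient, and this is worth one more observation.

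Section~\ref{sect:background} introduces the model and a quantitative form of the Fine--Wilf theorem. Section~\ref{sect:rates} gives the optimal rates, Section~\ref{sect:exact} the exact minimax bound, and Section~\ref{sect:regular} the bound for regular estimators. The proofs are collected in the Appendix.

\section{Background~: PAR(1) series and competing periods}\label{sect:background}
We observe $X_0,\dots,X_T$ from the model
\begin{equation}\label{model}
X_k=a_kX_{k-1}+u_k,\qquad k=1,2,\dots
\end{equation}
Let $V_P$ be the space of real sequences on $\mbZ$ having $P$ as a period, not necessarily the least one. The mean of a periodic sequence $d$ is denoted by $\bar d$. For $a\in V_P$ put
$$A_0:=1,\quad A_k:=a_1\cdots a_k,\quad \phi:=A_P,\quad \lambda(a):=\frac{\log|\phi|}{P},\quad W:=X_0+\sum_{k\geq1}\frac{u_k}{A_k}.$$
In the explosive case $W=\lim X_k/A_k$. It is the variable $X_0+\zeta$ of Dehay (2015).

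Two constants $1<\rho<K$ are fixed throughout. Let $\mcA$ be the set of periodic sequences such that
$$|a_k|\leq K\qquad\mbox{and}\qquad |A_k/A_j|\geq\rho^{k-j}/K\quad\mbox{for }0\leq j\leq k.$$
Every explosive periodic sequence belongs to $\mcA$ for some $\rho$ and $K$, even if some of its coefficients lie in $(-1,1)$. The minimax lower bounds only use the subsets
$$\Theta_P:=\{a\in V_P:\rho\leq a_k\leq K\mbox{ for all }k\}.$$
Estimators are allowed to be randomized. Ours are built from the ratios, numbered backwards from the end of the record:
$$q_j:=X_{T-j}/X_{T-j-1},\qquad y_j:=\log|q_j|,\qquad 0\leq j<T,$$
with $q_j:=1$ if $X_{T-j}X_{T-j-1}=0$. We shall use the following identity. If a polynomial $w(z)=\sum w_jz^j$ is divisible by $1+z+\dots+z^{P-1}$ and $w(1)=1$, then
\begin{equation}\label{eq:filter}
\sum_jw_jd_j=\bar d\qquad\mbox{for all }d\in V_P.
\end{equation}

The next proposition is classical in substance (Fine and Wilf 1965; see de Luca and Mignosi 1994 for the extremal words). We prove it in the form that we need.

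\begin{proposition}\label{prop:FW}
Let $F=F(P,Q):=P+Q-\gcd(P,Q)$.

\noindent{\rm(i)} The map $d\mapsto(d_0,\dots,d_{F-1})$ is a bijection from $V_P+V_Q$ onto $\mbR^F$, and on this space $\sup_l|d_l|\leq\sum_{j=0}^{F-1}|d_j|$.

\noindent{\rm(ii)} There are $\{0,1\}$-valued sequences $f\in V_P$ and $h\in V_Q$ such that $f_j=h_j$ for $0\leq j\leq F-2$, $f_{-1}\neq h_{-1}$, and $|\bar f-\bar h|=1/\lcm(P,Q)$.
\end{proposition}

For example, when $Q=P-1$, let $f$ and $h$ have one spike per period, with a common spike at $j=P-2$. The sequences then agree on $0\leq j\leq 2P-4$. In our backward numbering, one has to go back almost two periods to tell them apart.

\section{Optimal rates of estimation}\label{sect:rates}
We begin with a lower bound for finite samples. Its constant does not depend on the periods.

\begin{theorem}\label{thrm:lower}
Let $X_0=x$ be nonrandom and let the $u_k$ be independent $\mcN(0,1)$. There is $c=c(\rho,K,x)>0$ with the following property. For all $P,Q\geq1$ and $T\geq F=F(P,Q)$ there are $a\in\Theta_P$ and $b\in\Theta_Q$ such that any estimators $\what a$ and $\what\lambda$ satisfy
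$$\max_{\theta\in\{a,b\}}\Prob_\theta\Big[|\what a-\theta_{T+1}|\geq c\rho^{F-T}\Big]\geq\frac13,\qquad
\max_{\theta\in\{a,b\}}\Prob_\theta\Big[|\what\lambda-\lambda(\theta)|\geq\frac{c\rho^{F-T}}{\lcm(P,Q)}\Big]\geq\frac13.$$
For both sequences $\rho^k\leq A_k\leq2\rho^k$ when $0\leq k\leq T-F$.
\end{theorem}

For the upper bound we attach to each pair $(P,Q)$ estimators which are symmetric in $P$ and $Q$, and which are accurate as soon as one of the two is a period. Let $d\in V_P+V_Q$ interpolate $q_0,\dots,q_{F-1}$, and put
$$\what a_k^{\,P,Q}:=d_{T-k},\qquad \what\lambda^{P,Q}:=\frac1{PQ}\sum_{i=0}^{P-1}\sum_{j=0}^{Q-1}y_{i+j}.$$
With $\pi_Q:=1/(1+|X_{T-2Q}|)$, and with $P'$ and $Q$ ranging over $1,\dots,\lfloor T/2\rfloor$, define
\begin{equation}\label{def:estim}
\what a_k:=\min_{P'}\max_Q\Big(\what a_k^{\,P',Q}+\pi_{P'}-\pi_Q\Big),\qquad
\what\lambda:=\min_{P'}\max_Q\Big(\what\lambda^{P',Q}+\frac{\pi_{P'}}{P'^2}-\frac{\pi_Q}{Q^2}\Big).
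\end{equation}
These estimators use neither $P$, nor $\rho$, nor $K$, nor the law of the innovation. In the next condition $P$, $a$ and the joint law of $X_0$ and $\{u_k\}$ may all depend on $T$.

\medskip\noindent
(\textbf{H})\quad\emph{$a\in\mcA\cap V_P$, the second moments of $X_0$ and $u_k$ are bounded uniformly in $k$ and $T$, and $1/W=O_\Prob(1)$.}

\medskip\noindent
For a fixed model the last requirement is Dehay's hypothesis $\Prob[X_0+\zeta=0]=0$.

\begin{theorem}\label{thrm:upper}
Assume {\rm(\textbf{H})}.

\noindent{\rm(i)} If $T-2P\to\infty$, the estimators~(\ref{def:estim}) satisfy
$$\sup_k|\what a_k-a_k|=O_\Prob\Big(\frac1{|A_{T-2P}|}\Big),\qquad
\what\lambda-\lambda(a)=O_\Prob\Big(\frac1{P^2|A_{T-2P}|}\Big).$$
{\rm(ii)} Suppose that $P$ belongs to a known finite list $\mcP=\mcP_T$, and let $F^*$ be the maximum of $F(P',Q)$ over $P',Q\in\mcP$. If $T-F^*\to\infty$, then
$$\sup_k\Big|\min_{P'\in\mcP}\max_{Q\in\mcP}\what a_k^{\,P',Q}-a_k\Big|=O_\Prob\Big(\frac1{|A_{T-F^*}|}\Big).$$
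\end{theorem}

\noindent\textbf{Remarks}

\smallskip\noindent
1) Let $T=nP$. For a known period, part (ii) gives the order $|\phi|^{-(n-1)}$, and Theorem~\ref{thrm:lower} with $Q=P$ shows that it is optimal. In particular the normalization $\phi^n$ of Dehay (2015), where $P$ is fixed, cannot be replaced by a faster one in the minimax sense.

\smallskip\noindent
2) For an unknown period, part (i) gives $|\phi|^{-(n-2)}$ for the coefficients and $P^{-2}|\phi|^{-(n-2)}$ for $\lambda$. By Theorem~\ref{thrm:lower} with $Q=P-1$, every estimator has errors of these orders for at least one of any two consecutive periods. So exactly one period of data is lost.

\smallskip\noindent
3) Under the assumptions of Theorem~\ref{thrm:lower}, and when $T-F^*\to\infty$, the minimax order for the coefficients over $\bigcup_{P\in\mcP}\Theta_P$ is $\rho^{F^*-T}$. Thus hesitating between $P$ and $P/2$ costs nothing in rate, while hesitating between $P$ and $P-1$ costs as much as allowing all periods up to $P$.

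\section{Exact minimax bound for the growth rate}\label{sect:exact}
In this section and the next one the law of the innovation is fixed and known, and the estimators may depend on it and on $\rho$.

\medskip\noindent
(\textbf{G})\quad\emph{$X_0=x$ is nonrandom, and $\{u_k\}$ is a nonzero, centered, stationary and strongly mixing Gaussian sequence.}

\medskip\noindent
No mixing rate is imposed. Such a sequence is periodically distributed for every $P$, so it does not reveal the period. It is purely nondeterministic, and hence has a Wold representation $u_k=\sum_{i\geq0}\psi_i\epsilon_{k-i}$. Here the $\epsilon_k$ are independent $\mcN(0,1)$, and $\psi(z)=\sum\psi_iz^i$ is an outer function of the Hardy space $H^2$ (see Ibragimov and Rozanov 1978). In particular $\psi$ has no zero in the open unit disc.

Given a bound $M=M_T$ on the period, define
$$\omega_T:=\frac{|\psi(1/\rho)|}{(\rho^2-1)^{3/2}}\,\frac{\rho^{2M-T}}{M^2}$$
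and
$$R_T(t):=\inf_{\what\lambda}\ \sup_{P\leq M,\ a\in\Theta_P,\ x\in\mbR}\Prob_{a,x}\Big[\big|W\big(\what\lambda-\lambda(a)\big)\big|>t\,\omega_T\Big].$$
The factor $W$ is the usual random normalization of explosive models. Let $\Phi$ be the standard normal distribution function, and let $W_0:=x+\sum_{k\geq1}\rho^{-k}u_k$.

\begin{theorem}\label{thrm:exact}
Assume {\rm(\textbf{G})}, $M\to\infty$ and $T/M\to\infty$. Then
$$\lim_{T\to\infty}R_T(t)=\Phi(-t)\qquad\mbox{for every }t\geq\sqrt{2/(\rho^2-1)}.$$
More generally, with $\Gamma(t):=\Phi(-\rho t)+\sum_{i\geq1}\Phi(-\rho^it)$, we have for every $t>0$
\begin{equation}\label{eq:sandwich}
\Phi(-t)\leq\liminf_{T\to\infty}R_T(t)\leq\limsup_{T\to\infty}R_T(t)\leq\max\{\Phi(-t),\Gamma(t)\}.
\end{equation}
Moreover, for every fixed $x$ and every $t>0$,
\begin{equation}\label{eq:fixedx}
\liminf_{T\to\infty}\ \inf_{\what\lambda}\ \sup_{a\in\Theta_{M-1}\cup\Theta_M}\Prob_{a,x}\Big[|\what\lambda-\lambda(a)|>t\,\omega_T\Big]\geq\Esp\big[\Phi(-t|W_0|)\big].
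\end{equation}
\end{theorem}

\noindent\textbf{Remarks}

\smallskip\noindent
1) A centered normal error of standard deviation $\omega_T$ would give the probability $2\Phi(-t)$. The minimax value is half of it. The last period of data gives the value of $\lambda$ under each candidate period almost exactly, so a confusion between two periods can produce an error in one direction only.

\smallskip\noindent
2) When $\rho\geq1.32$ the exact limit covers all error probabilities up to $5\%$. When $x=0$ the right hand side of~(\ref{eq:fixedx}) is half of a two-sided Cauchy tail. Heavy tails are then unavoidable, in the worst case, for every estimator.

\section{Limiting distributions of regular estimators}\label{sect:regular}
We now fix $x$ and a finite list $\mcP$ of periods, and let $T\to\infty$. For a periodic sequence $h$ consider the local perturbation of the constant sequence $\rho$ given by
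\begin{equation}\label{def:local}
a_k^h:=\rho\exp\big(\rho^{-T}h_{T-k}\big),\qquad\mbox{so that}\quad\lambda(a^h)=\log\rho+\rho^{-T}\bar h.
\end{equation}
An estimator $\what\lambda$ is \emph{regular for $\mcP$} if, under $a^h$, the scaled error $\rho^T(\what\lambda-\lambda(a^h))$ converges in distribution to the same law for all $h\in\bigcup_{P\in\mcP}V_P$. Let $\mcU$ be the set of complex numbers $\eta\neq1$ such that $\eta^P=1$ for some $P\in\mcP$, and put
\begin{equation}\label{def:Omega}
\Omega(\mcP):=|\psi(1/\rho)|\,\sqrt{1-\rho^{-2}}\ \prod_{\eta\in\mcU}\frac{|\rho-\eta/\rho|}{|1-\eta|}.
\end{equation}
Let $Z$ be a $\mcN(0,1)$ variable independent of $W_0$.

\begin{theorem}\label{thrm:regular}
Assume {\rm(\textbf{G})}. The limiting law of any estimator which is regular for $\mcP$ has a density bounded by
$$\frac{\Esp|W_0|}{\sqrt{2\pi}\ \Omega(\mcP)},$$
the maximum of the density of $\Omega(\mcP)Z/W_0$. Conversely, there are regular estimators with limit $\Omega'Z/W_0$, where $\Omega'$ is arbitrarily close to $\Omega(\mcP)$. Finally, as $M\to\infty$,
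$$\Omega(\{1,\dots,M\})=\rho^{\,3M^2/\pi^2+O(M\log M)}.$$
\end{theorem}

\noindent\textbf{Remarks}

\smallskip\noindent
1) For $\mcP=\{P\}$ the product in~(\ref{def:Omega}) equals
\begin{equation}\label{eq:oneperiod}
\frac{\rho^P-\rho^{-P}}{P(\rho-\rho^{-1})}.
\end{equation}
Take independent $\mcN(0,1)$ innovation, $a\equiv\rho$ and $T=nP$. The limit of Dehay (2015, Section 5) for the product $\wtilde\phi$ of the LSE is then $(\phi^2-1)(\rho^2-1)^{-1/2}Z/W_0$. Dividing by $P\phi$, we see that the scaled error of $P^{-1}\log|\wtilde\phi|$ has exactly the limit $\Omega(\{P\})Z/W_0$. In this case no regular estimator improves on its scale constant.

\smallskip\noindent
2) Regularity is required only along the spaces $V_P$, but the bound is governed by their linear span. For $M=52$ the span has dimension $830$, whereas $F^*=102$. This parallels the result of Cai and Low (2004) that the risk of linear estimators is governed by the convex hull of the parameter set.

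\section*{Conclusion}
Removing the knowledge of the period from the explosive PAR(1) model costs one period of data in the minimax sense, and about $3M^2/\pi^2$ observations if a locally stable limiting distribution is required. Our exact constants are restricted to Gaussian innovation of known law. We have not determined the limit of $R_T(t)$ for those small $t$ at which $\Gamma(t)>\Phi(-t)$.

\section*{Appendix}
The letter $C$ denotes constants that depend neither on $T$ nor on the periods.

\subsubsection*{Proof of Proposition~\ref{prop:FW}}
Let $g=\gcd(P,Q)$. Since $V_P\cap V_Q=V_g$, the space $V_P+V_Q$ has dimension $F$. Its elements satisfy the linear recurrence with characteristic polynomial $(z^P-1)(z^Q-1)/(z^g-1)$, which has degree $F$ and a nonzero constant term. An element that vanishes at $F$ consecutive integers is therefore zero. This proves the bijection.

Consider the bipartite graph on the disjoint union of $\mbZ/P\mbZ$ and $\mbZ/Q\mbZ$ whose edge number $j$, for $0\leq j<F$, joins $j\bmod P$ to $j\bmod Q$. A function on the vertices is a pair $(f,h)\in V_P\times V_Q$. It is constant on the components if and only if $f_j=h_j$ for $0\leq j<F$, that is, if and only if $f=h$. Applying this to the indicator of a component shows that $l\bmod P$ and $l\bmod Q$ are connected for every $l$. Summing along a simple path gives $|f_l-h_l|\leq\sum_{j=0}^{F-1}|f_j-h_j|$ for any pair $(f,h)$, which completes (i).

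The number of components is $\dim V_g=g$. As there are $P+Q$ vertices and $P+Q-g$ edges, the graph is a forest. Delete the edge $F-1$, and let $(f,h)$ be the indicator of the component of one of its ends. Then $f_j=h_j$ for $0\leq j\leq F-2$ and $|f_{F-1}-h_{F-1}|=1$. Also $f_{-1}\neq h_{-1}$, since otherwise $f-h$ would vanish at $F$ consecutive integers. The polynomial
$$\frac g{PQ}\,\frac{(1-z^P)(1-z^Q)}{(1-z)(1-z^g)}$$
satisfies~(\ref{eq:filter}) for both $P$ and $Q$. It has degree $F-1$ and leading coefficient $g/(PQ)$. Hence $|\bar f-\bar h|=g/(PQ)$.\eop

\subsubsection*{Proof of Theorem~\ref{thrm:lower}}
Let $N=T-F$ and $\delta=\varepsilon\rho^{-N}$. With $f$ and $h$ from Proposition~\ref{prop:FW}, put $a_k=\rho\exp(\delta f_{T-k})$ and $b_k=\rho\exp(\delta h_{T-k})$. Since $N\rho^{-N}$ is bounded, we have $\rho e^\delta\leq K$ and $e^{N\delta}\leq2$ when $\varepsilon$ is small in terms of $\rho$ and $K$. Then $a\in\Theta_P$, $b\in\Theta_Q$, and the assertion on $A_k$ holds. It follows that $\Esp_a[X_k^2]\leq4\rho^{2k}\big(x^2+1/(\rho^2-1)\big)$ for $k\leq N$.

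We have $a_k=b_k$ for $N+2\leq k\leq T$, and $|a_k-b_k|\leq K\delta$ for all $k$. The Kullback divergence between the two laws of the sample is thus
$$\frac12\sum_{k=1}^{N+1}(a_k-b_k)^2\,\Esp_a[X_{k-1}^2]\leq C\delta^2\rho^{2N}=C\varepsilon^2.$$
For small $\varepsilon$, Pinsker's inequality bounds the total variation distance by $1/3$. Any test between $a$ and $b$ then has an error probability of at least $1/3$. Since $|a_{T+1}-b_{T+1}|\geq\delta$ and $|\lambda(a)-\lambda(b)|=\delta/\lcm(P,Q)$, the theorem holds with $c=\varepsilon/2$.\eop

\subsubsection*{Proof of Theorem~\ref{thrm:upper}}
Put $D_k:=\sum_{i>k}|u_i/A_i|$. For $a\in\mcA$ and an innovation with bounded second moments,
\begin{equation}\label{eq:D}
\Esp[D_k]\leq C/|A_k|\leq CK\rho^{-k}.
\end{equation}

\begin{lemma}\label{lemm:ratio}
Assume {\rm(\textbf{H})}, except for the moment bound on $X_0$, and let $T-J\to\infty$. With probability tending to one,
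$$\Big|\frac{X_k}{A_kW}-1\Big|\leq\frac{D_{T-J}}{|W|}\leq\frac12\qquad\mbox{for all }k\geq T-J,$$
and, for all $0\leq j<J$ and $k=T-j$,
\begin{equation}\label{eq:first}
\max\Big\{|q_j-a_k|,\ \big|y_j-\log|a_k|\big|\Big\}\leq2K\Big|\frac{u_k}{A_kW}\Big|.
\end{equation}
Moreover
\begin{equation}\label{eq:second}
\max_{0\leq j<J}\Big|W\big(y_j-\log|a_{T-j}|\big)-\frac{u_{T-j}}{A_{T-j}}\Big|=O_\Prob\big(\rho^{2J-2T}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $X_k/A_k=W-\sum_{i>k}u_i/A_i$, and $D_{T-J}/W\to0$ in probability by~(\ref{eq:D}). This gives the first assertion. On that event $q_j-a_k=u_k/X_{k-1}$, and by the mean value theorem
$$y_j-\log|a_k|=\log\Big|\frac{X_k}{A_k}\Big|-\log\Big|\frac{X_{k-1}}{A_{k-1}}\Big|=\frac{u_k/A_k}{W-\xi}\qquad\mbox{with }|\xi|\leq D_{T-J}.$$
Hence~(\ref{eq:first}) holds, and the left hand side of~(\ref{eq:second}) is at most $2D_{T-J}^2/|W|$.
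\end{proof}

We treat the two estimators of part (i) together. Let $\nu=0$ and $\theta=a_k$, or else $\nu=1$ and $\theta=\lambda(a)$. Write $p_Q=Q^{-2\nu}\pi_Q$. In~(\ref{def:estim}) the choice $P'=P$ gives an upper bound, and the choice $Q=P$ gives a lower bound. By the symmetry of the pair estimators,
\begin{equation}\label{eq:minmax}
|\what\theta-\theta|\leq p_P+\max_Q\big(|\what\theta^{P,Q}-\theta|-p_Q\big).
\end{equation}
Apply Lemma~\ref{lemm:ratio} with $J=P+\lfloor T/2\rfloor$. For $\nu=0$ use Proposition~\ref{prop:FW}(i). For $\nu=1$ use~(\ref{eq:filter}), and note that the weight of $y_j$ in $\what\lambda^{P,Q}$ is at most $(P+Q-j)/(PQ)$. With probability tending to one we obtain, for all $Q$ and $k$,
$$|\what\theta^{P,Q}-\theta|\leq\frac{2K}{|W|}E_Q,\qquad E_Q:=(PQ)^{-\nu}\sum_{l\geq1}l\,\Big|\frac{u_{T-P-Q+l}}{A_{T-P-Q+l}}\Big|.$$
Let $\delta_Q:=Q^{-2\nu}/|A_{T-2Q}|$ and $s=|P-Q|$. Since $T-P-Q=T-2\max(P,Q)+s$ and $\max(P,Q)/\min(P,Q)\leq1+s$, the definition of $\mcA$ gives
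\begin{equation}\label{eq:EQ}
\Esp[E_Q]\leq C(1+s)\rho^{-s}\,\delta_{\max(P,Q)}.
\end{equation}
With $D:=K+|X_0|+D_0=O_\Prob(1)$ we have $1+|X_k|\leq D|A_k|$ for every $k$. Hence $p_Q\geq\delta_Q/D$ for every $Q$.

Fix an integer $L$. A term with $Q>P+L$ in~(\ref{eq:minmax}) can be positive only if
$$\frac{2KD}{|W|}\sum_{Q>P+L}\frac{E_Q}{\delta_Q}>1.$$
By~(\ref{eq:EQ}) the sum has expectation at most $C\sum_{s>L}(1+s)\rho^{-s}$. The upper limit of the probability of this event is therefore arbitrarily small when $L$ is large. For $Q\leq P+L$ we have $\delta_{\max(P,Q)}\leq K^{2L}\delta_P$, so $\sum_{Q\leq P+L}E_Q=O_\Prob(\delta_P)$ by~(\ref{eq:EQ}). Finally $p_P=O_\Prob(\delta_P)$ by Lemma~\ref{lemm:ratio}. None of these bounds depends on $k$, and part (i) follows.

For part (ii), inequality~(\ref{eq:minmax}) holds with zero offsets. By Proposition~\ref{prop:FW}(i) and Lemma~\ref{lemm:ratio} with $J=F^*$, the error is at most $2KD_{T-F^*}/|W|$ with probability tending to one. We conclude by~(\ref{eq:D}).\eop

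\subsubsection*{Proof of Theorem~\ref{thrm:exact}}
Write $r=1/\rho$, and let $\|\cdot\|$ be the norm of $H^2$. For $c(z)=\sum_{k\geq0}c_kz^k$ with real summable coefficients, the spectral representation gives
\begin{equation}\label{eq:var}
\var\Big[\sum_kc_ku_k\Big]=\var\Big[\sum_kc_ku_{T-k}\Big]=\|c\,\psi\|^2.
\end{equation}
Also $\cov[u_0,u_k]\to0$ as $k\to\infty$. Hence, uniformly in $P$, $a\in\Theta_P$ and $x$,
\begin{equation}\label{eq:W}
\psi_0^2/K^2\leq\var[W]\leq C,\qquad\sup_{k\geq T/2}\big|\cov[u_k,W]\big|\to0.
\end{equation}
As $W$ is Gaussian, $1/W=O_\Prob(1)$ with the same uniformity.

Let $\Sigma$ be the covariance matrix of $u=(u_1,\dots,u_T)$. For $0<s<1$, integration over the circle $|z|=s$ shows that $c'\Sigma c=\|c\,\psi\|^2\geq s^{2T}\min_{|z|=s}|\psi(z)|^2\sum_{k=1}^Tc_k^2$. Thus $\Sigma$ is invertible and
\begin{equation}\label{eq:Sigma}
\mbox{the largest eigenvalue of }\Sigma^{-1}\mbox{ is at most }e^{o(T)}.
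\end{equation}
Put $\langle v,\tilde v\rangle_T:=v'\Sigma^{-1}\tilde v$, with norm $\|\cdot\|_T$. For nonrandom $v$, the variable $\langle v,u\rangle_T$ has variance $\|v\|_T^2$, and its covariance with $u_k$ is $v_k$ for $1\leq k\leq T$. To a sequence $d$ we attach the vector $v(d):=(r^{T-k}d_{T-k})_{1\leq k\leq T}$.

The next two lemmas also serve for Theorem~\ref{thrm:regular}. We use two standard facts (see Duren 1970). The polynomial multiples of an outer function are dense in $H^2$ (Beurling's theorem). The functions of $H^2$ vanishing at finitely many given points of the disc form the space $BH^2$, where $B$ is the Blaschke product with these zeros.

\begin{lemma}\label{lemm:hardy}
{\rm(i)} If $O\in H^2$ is outer with real coefficients, the infimum of $\|H(\rho z)O(z)\|$ over real polynomials $H$ with $H(1)=1$ is $|O(r)|\sqrt{1-r^2}$.

\noindent{\rm(ii)} Let $V=\sum_{P\in\mcP}V_P$. Then $\sup_T\|v(d)\|_T<\infty$ for every $d\in V$. There is $d\in V$ such that $\bar d=1$ and $\|v(d)\|_T\leq1/\Omega(\mcP)$ for all $T$.
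\end{lemma}

\begin{proof}
(i) Every $G\in H^2$ satisfies $\|G\|\geq|G(r)|\sqrt{1-r^2}$, with equality for the multiples of $1/(1-rz)$. By Beurling's theorem this function is a limit of real polynomial multiples of $O$. It remains to normalize the polynomials at the point $r$.

(ii) The space $V$ consists of the real sequences $e_j=\sum_{\eta\in\mcU\cup\{1\}}c_\eta\eta^j$, and $\bar e=c_1$. The map $e\mapsto d$ defined by $d_j=\sum_i\psi_ir^ie_{j+i}$ multiplies $c_\eta$ by $\psi(r\eta)\neq0$. So it is a bijection of $V$, and $\bar d=\psi(r)\bar e$. Let $G=\sum_{j\geq0}r^je_j\epsilon_{T-j}$. Then $\cov[u_k,G]=v(d)_k$ for $1\leq k\leq T$, so $\langle v(d),u\rangle_T$ is the projection of $G$ on the span of $u_1,\dots,u_T$. Hence
$$\|v(d)\|_T^2\leq\sum_{j\geq0}r^{2j}e_j^2=\Big\|\sum_\eta\frac{c_\eta}{1-r\eta z}\Big\|^2<\infty.$$
We minimize the last norm under $c_1=1$. Complex sequences may be allowed, since taking real parts does not increase the norm. The minimum is the distance from $1/(1-rz)$ to the span of the functions $1/(1-r\eta z)$, $\eta\in\mcU$. The orthogonal complement of this span is $BH^2$, where $B$ has the zeros $r\eta$, $\eta\in\mcU$. The distance is therefore
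$$\sup_{\|G\|\leq1}|B(r)G(r)|=\frac{|B(r)|}{\sqrt{1-r^2}}=\frac1{\sqrt{1-r^2}}\prod_{\eta\in\mcU}\frac{|r-r\eta|}{|1-r^2\eta|}=\frac{|\psi(r)|}{\Omega(\mcP)}.$$
Dividing the corresponding $d$ by $\psi(r)$ gives the result.
\end{proof}

\begin{lemma}\label{lemm:LR}
Fix $x$. Let $f$ and $h$ be periodic sequences, possibly depending on $T$, with $\sup|f|+\sup|h|\leq e^{o(T)}$. Suppose that $v=v(h-f)$ satisfies $\|v\|_T=O(1)$. Then, in the notation~(\ref{def:local}), the log-likelihood ratio of $a^h$ to $a^f$ satisfies under $a^f$
$$\Lambda=W_0\langle v,u\rangle_T-\frac12W_0^2\|v\|_T^2+o_\Prob(1).$$
Moreover $\cov[\langle v,u\rangle_T,W_0]\to0$.
\end{lemma}

\begin{proof}
The map $u\mapsto(X_1,\dots,X_T)$ has Jacobian one. So $\Lambda=\langle\xi,u\rangle_T-\frac12\|\xi\|_T^2$, where $\xi_k=(a_k^h-a_k^f)X_{k-1}$. Uniformly in $0\leq i\leq k\leq T$,
$$a_k^h-a_k^f=\rho^{1-T}(h-f)_{T-k}+O\big(\rho^{-2T}e^{o(T)}\big),\qquad
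\frac{A_k}{A_i}=\rho^{k-i}\Big(1+O\big(\rho^{-T}e^{o(T)}\big)\Big).$$
Since $X_k=A_kx+\sum_{i=1}^k(A_k/A_i)u_i$, the $L^2$ norm of $X_k-\rho^kW_0$ is at most $e^{o(T)}$. Consequently $\xi=W_0v+e$, where each coordinate of $e$ has $L^2$ norm at most $\rho^{-T}e^{o(T)}$. By~(\ref{eq:Sigma}) the same bound holds for the $L^2$ norm of $\|e\|_T$. As $\Esp\|u\|_T^2=T$, the expansion follows from the Cauchy--Schwarz inequality.

The covariance equals $\sum_{k=1}^T\rho^{-k}v_k+O(\rho^{-T})$, which is $O(\rho^{-T}e^{o(T)})$.
\end{proof}

\noindent\textbf{Lower bounds.}
Let $\Omega=\Omega(\{M-1,M\})$. As $M-1$ and $M$ are coprime, the product in~(\ref{def:Omega}) splits into two factors of the form~(\ref{eq:oneperiod}). This gives $\rho^{-T}\Omega/\omega_T\to1$.

Take $d$ from Lemma~\ref{lemm:hardy}(ii). Since $|v_k|\leq\var[u_1]^{1/2}\|v\|_T$ for any $v$, we have $\Omega|d_j|\leq C\rho^j$ for $0\leq j<T$. Proposition~\ref{prop:FW}(i) then gives $\Omega\sup|d|\leq C\rho^{2M}$. The average of the shifts of $d$ by $0,M,\dots,(M-2)M$ belongs to $V_M$, and it differs from $d$ by an element of $V_{M-1}$. Fix $t'>t$. After adding a common constant we can therefore write
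$$2t'\Omega d=h-f,\qquad h\in V_M,\quad f\in V_{M-1},\quad0\leq f,h\leq C\rho^{2M}.$$
For large $T$ we have $a^f\in\Theta_{M-1}$, $a^h\in\Theta_M$ and $\lambda(a^h)-\lambda(a^f)=2t'\Omega\rho^{-T}>2t\omega_T$. For any estimator, the probabilities in~(\ref{eq:fixedx}) at these two points thus sum to at least $\Esp_{a^f}[\min(1,e^\Lambda)]$.

Lemma~\ref{lemm:LR} applies because $M=o(T)$. Along any subsequence on which $\|v(h-f)\|_T$ tends to a limit $m$, necessarily at most $2t'$, this expectation tends to
$$\Esp\Big[\min\big(1,e^{mW_0Z-m^2W_0^2/2}\big)\Big]=2\,\Esp\big[\Phi(-m|W_0|/2)\big]\geq2\,\Esp\big[\Phi(-t'|W_0|)\big].$$
Letting $t'\downarrow t$ proves~(\ref{eq:fixedx}).

Now let $x>0$ and $0<\varepsilon<1$. By~(\ref{eq:W}), $\Prob[|W|<(1-\varepsilon)x]\leq C/(\varepsilon x)^2$. So~(\ref{eq:fixedx}) yields
$$\liminf_{T\to\infty}R_T(t)\geq\Esp\Big[\Phi\Big(-\frac{t|W_0|}{(1-\varepsilon)x}\Big)\Big]-\frac C{(\varepsilon x)^2}.$$
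Letting $x\to\infty$ and then $\varepsilon\to0$ gives the first inequality of~(\ref{eq:sandwich}).

\medskip\noindent\textbf{Upper bound.}
1) \emph{The estimator.} Fix $\kappa>1$. By Lemma~\ref{lemm:hardy}(i) there is a real polynomial $H$ with $H(1)=1$ and
\begin{equation}\label{eq:gamma}
\gamma:=\Big\|\frac{H(\rho z)\psi(z)}{(\rho-z)^2}\Big\|<\kappa\,\frac{\rho\,|\psi(r)|}{(\rho^2-1)^{3/2}}.
\end{equation}
Let $I$ be the set of integers in $(M/2,M]$. For $P,Q\in I$ put
$$w(z)=w^{P,Q}(z):=H(z)\frac{(1-z^P)(1-z^Q)}{PQ(1-z)^2},\qquad L^{P,Q}:=\sum_jw_jy_j,\qquad L^Q:=\frac1Q\sum_{j=0}^{Q-1}y_j.$$
For large $T$ the degree of $w$ is less than $3M$. With $C$ depending on $H$,
\begin{equation}\label{eq:w}
\sum_j|w_j|\leq C,\qquad\sum_j|w_j|\rho^j\leq C\rho^{P+Q}/(PQ).
\end{equation}
Let $U$ be uniform on $[1,2]$ and independent of the innovation, and let $m=\lfloor7M/4\rfloor$. Define the set $S$ of plausible periods by
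$$\tau:=\frac U{|X_{T-m}|},\qquad s_Q:=\max_{0\leq j\leq M/2}|y_j-y_{j+Q}|,\qquad S:=\{Q\in I:s_Q\leq\tau\}.$$
If $S$ contains $M-1$, $M$ and a third element, we replace $L^{M-1,M}=L^{M,M-1}$ by the same filter advanced by one step:
\begin{equation}\label{eq:shift}
w_0y_{M-1}+\sum_{j\geq1}w_jy_{j-1}.
\end{equation}
With $\med$ denoting the median of three numbers, set
$$\what\lambda:=\min_{P'\in S}\max_{Q\in S}\med\big(L^{P'},L^Q,L^{P',Q}\big),$$
and $\what\lambda:=0$ if $S$ is empty.

It suffices to bound the error probability along an arbitrary sequence of parameters $(a,x)$. Every integer up to $M$ has a multiple in $I$, so we may assume $a\in\Theta_P$ with $P\in I$. Write $\lambda=\lambda(a)$ and $\theta_j=\log a_{T-j}$. By~(\ref{eq:W}), Lemma~\ref{lemm:ratio} applies with $J=3M$.

\medskip
2) \emph{The set $S$.} Let $\tau^*:=U/(|W|A_{T-m})$. Lemma~\ref{lemm:ratio} and~(\ref{eq:D}) give
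\begin{equation}\label{eq:tau}
\tau=\big(1+o_\Prob(1)\big)\tau^*,\qquad\max_{0\leq j\leq3M/2}|y_j-\theta_j|=o_\Prob(\tau^*),\qquad|W|\tau^*\leq2\rho^{m-T}=o(\omega_T).
\end{equation}
In particular $P\in S$ with probability tending to one. Consider the event
$$\mcB:=\big\{S=\{M-1,M\}\big\}=\Big\{\max(s_{M-1},s_M)\leq\tau<\min_{Q\in I,\ Q\leq M-2}s_Q\Big\}.$$
Let $\mcB^*$ be defined by the same inequalities, with $\theta_j$ in place of $y_j$ and $\tau^*$ in place of $\tau$. It depends only on $(U,W)$. By~(\ref{eq:tau}), the two events can differ only if $\tau^*$ lies within a factor $1+o_\Prob(1)$ of one of two nonrandom numbers. Since $U$ is uniform and independent of $W$, the probability of this tends to zero.

Suppose next that $S$ contains $M-1$, $M$ and some $Q'\leq M-2$. Put $j=M-2-Q'$, so that $0\leq j<j+1\leq M/2$. Consecutive terms of the list
$$y_{M-2},\quad y_j,\quad y_{j+M},\quad y_{j+1},\quad y_{M-1}$$
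differ by at most $\tau$, by the tests for $Q'$, $M$, $M-1$ and $Q'$ respectively. Therefore
\begin{equation}\label{eq:three}
|y_{M-1}-y_{M-2}|\leq4\tau\qquad\mbox{whenever~(\ref{eq:shift}) is used.}
\end{equation}

3) \emph{Linearization.} We have $\rho^{6M-2T}=o(\omega_T)$. By~(\ref{eq:filter}), (\ref{eq:second}) and~(\ref{eq:w}), the unmodified statistics satisfy, uniformly in $Q\in I$,
$$W(L^{P,Q}-\lambda)=G_Q+o_\Prob(\omega_T),\qquad G_Q:=\sum_jw_j^{P,Q}\,\frac{u_{T-j}}{A_{T-j}}.$$
Suppose that $\{P,Q\}=\{M-1,M\}$ and that~(\ref{eq:shift}) is used. We have $\sum_jw_j\theta_{j-1}=\lambda$ and $\theta_{-1}=\theta_{P-1}$. Moreover $W(y_{M-1}-\theta_{P-1})=o_\Prob(\omega_T)$ by~(\ref{eq:tau}) and~(\ref{eq:three}). So the same expansion holds with $G_Q$ replaced by
$$G':=\sum_{j\geq1}w_j\,\frac{u_{T+1-j}}{A_{T+1-j}}.$$

4) \emph{Variances.} The numbers $\beta_k:=\rho^k/A_k$ are nonincreasing, lie in $(0,1]$, and satisfy $\beta_{k+P}=\beta_P\beta_k$. Let $N=\lfloor T/M\rfloor-3$. Since $T-3M\geq NP$ and $3M<6P$,
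$$0\leq\beta_{T-3M}-\beta_{T+1}\leq\beta_P^N(1-\beta_P^6)\leq6/N\to0.$$
On the unit circle, uniformly in $P,Q\in I$,
$$|w(\rho z)|\leq\big(1+o(1)\big)\frac{\rho^{P+Q}}{PQ}\,\frac{|H(\rho z)|}{|\rho-z|^2}.$$
Write $1/A_{T-j}=\rho^{j-T}\big(\beta_T+(\beta_{T-j}-\beta_T)\big)$ and use~(\ref{eq:var}) and~(\ref{eq:w}). The standard deviation of $G_Q$ is then at most $(\gamma+o(1))\rho^{P+Q-T}/(PQ)$. By~(\ref{eq:gamma}), for large $T$ and all $Q\neq P$,
\begin{equation}\label{eq:sd}
\var[G_Q]^{1/2}\leq\kappa\,\omega_T\,\rho^{-i}\,\frac{M^2}{PQ},\qquad i:=2M-1-P-Q\geq0.
\end{equation}
Here $i=0$ only for the pair $\{M-1,M\}$. The factor $M^2/(PQ)$ is at most 4, and it tends to 1 for each fixed $i$. Up to a term of order $\rho^{-T}$, the variable $G'$ is the one for that pair with $T+1$ in place of $T$. Hence $\var[G']^{1/2}\leq(\kappa+o(1))\,\omega_T/\rho$.

By~(\ref{eq:W}) and~(\ref{eq:w}), the conditional mean $\Esp[G_Q|W]=(W-x)\cov[G_Q,W]/\var[W]$ is $o_\Prob(\omega_T)$ uniformly in $Q$. The same holds for $G'$. After subtracting these means, we may assume that $G_Q$ and $G'$ are centered Gaussian variables independent of $(U,W)$, with the same bounds on their variances.

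\medskip
5) \emph{The error probability.} When $P\in S$, the argument for~(\ref{eq:minmax}) gives
$$|\what\lambda-\lambda|\leq\max_{Q\in S}\big|\med(L^P,L^Q,L^{P,Q})-\lambda\big|.$$
By~(\ref{eq:tau}), $W(L^Q-\lambda)=W\ell_Q+o_\Prob(\omega_T)$ uniformly in $Q$, where $\ell_Q$ is nonrandom and $\ell_P=0$. The median commutes with affine maps and is Lipschitz in its arguments, and $|\med(0,b,G)|\leq(\sgn(b)G)^+$. Therefore
$$|W(\what\lambda-\lambda)|\leq\max_{Q\in S\setminus\{P\}}\big(\sgn(W\ell_Q)\,G_Q\big)^++o_\Prob(\omega_T),$$
where $G'$ is substituted when~(\ref{eq:shift}) is used, and an empty maximum is zero.

On $\mcB$ the maximum has a single term, with $i=0$. Outside $\mcB$ that term is either absent or replaced by $G'$, and each $i\geq1$ occurs at most once. Replace $\mcB$ by $\mcB^*$, condition on $(U,W)$, and apply the union bound with~(\ref{eq:sd}) and dominated convergence. For any $0<t'<t$ we obtain
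$$\Prob\big[|W(\what\lambda-\lambda)|>t\,\omega_T\big]\leq\Prob[\mcB^*]\,\Phi(-t'/\kappa)+\big(1-\Prob[\mcB^*]\big)\,\Gamma(t'/\kappa)+o(1).$$
Letting $t'\uparrow t$ and $\kappa\downarrow1$ completes the proof of~(\ref{eq:sandwich}).

Finally, $e^{s^2/2}\Phi(-s)$ decreases in $s$, and $\rho^{2i}-1\geq i(\rho^2-1)$. If $t^2(\rho^2-1)\geq2$, it follows that $\Phi(-\rho^it)\leq e^{-i}\Phi(-t)$. Then $\Gamma(t)\leq\big(e^{-1}+(e-1)^{-1}\big)\Phi(-t)<\Phi(-t)$, and the two bounds in~(\ref{eq:sandwich}) coincide.\eop

\subsubsection*{Proof of Theorem~\ref{thrm:regular}}
1) We adapt the usual information inequality for regular estimators (compare Van der Vaart 1998, Theorem 25.20). Write $\Omega=\Omega(\mcP)$, $V=\sum_{P\in\mcP}V_P$ and $Y_T=\rho^T(\what\lambda-\log\rho)$. Let $\Delta_T$ be the random linear form $h\mapsto\langle v(h),u\rangle_T$ on $V$.

Under $a\equiv\rho$ the triple $(Y_T,W_0,\Delta_T)$ is tight, by regularity and Lemma~\ref{lemm:hardy}(ii). Along a subsequence it converges in distribution to some $(Y,W_0,\Delta)$. The form $\Delta$ is centered Gaussian, and by Lemma~\ref{lemm:LR} it is independent of $W_0$. The limiting likelihood ratios given by that lemma with $f=0$ thus have mean one, so Le Cam's third lemma applies (Van der Vaart 1998, Theorem 6.6). Let $\chi$ be bounded, with a bounded continuous derivative. For $P\in\mcP$, $h\in V_P$ and $s\in\mbR$, regularity gives
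$$\Esp\Big[\chi(Y-s\bar h)\exp\Big(sW_0\Delta(h)-\frac{s^2}2W_0^2\,\var[\Delta(h)]\Big)\Big]=\Esp[\chi(Y)].$$
We may differentiate at $s=0$, because $|W_0\Delta(h)|$ has a finite exponential moment of some order. Hence
$$\bar h\;\Esp[\chi'(Y)]=\Esp[\chi(Y)W_0\Delta(h)].$$
Both sides are linear in $h$, so this identity extends to all of $V$. For the sequence $d$ of Lemma~\ref{lemm:hardy}(ii) it gives
$$\Esp[\chi'(Y)]\leq\sup|\chi|\;\Esp|W_0|\,\sqrt{2/\pi}\,/\,\Omega.$$
Every nonnegative continuous function with compact support is the derivative of some $\chi$ with $\sup|\chi|=\frac12\int\chi'$. The bound on the density of $Y$ follows.

\medskip
2) For a real polynomial $H$ with $H(1)=1$ put
$$w(z):=H(z)\prod_{\eta\in\mcU}\frac{z-\eta}{1-\eta},\qquad\what\lambda:=\sum_jw_jy_j.$$
Then~(\ref{eq:filter}) holds for every $P\in\mcP$. Under $a^h$ we have $W-W_0\to0$ in quadratic mean, and $A_{T-j}/\rho^{T-j}\to1$ for fixed $j$. For large $T$, Lemma~\ref{lemm:ratio} applies with a fixed $J$ and with $\rho^{3/4}$ in place of $\rho$. It gives
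$$\rho^T\big(\what\lambda-\lambda(a^h)\big)=\frac1{W_0}\sum_jw_j\rho^ju_{T-j}+o_\Prob(1).$$
The sum and $W_0$ are jointly Gaussian, and their covariance tends to zero. By~(\ref{eq:var}) the estimator is regular, with limit $\Omega'Z/W_0$ where $\Omega'=\|w(\rho z)\psi(z)\|$. On the unit circle $|\rho z-\eta|=|\rho-\bar\eta z|$, so $\Omega'=\|H(\rho z)O(z)\|$ for the outer function
$$O(z)=\psi(z)\prod_{\eta\in\mcU}\frac{\rho-\eta z}{1-\eta}.$$
By Lemma~\ref{lemm:hardy}(i), the infimum of $\Omega'$ over $H$ is $\Omega$.

\medskip
3) Let $\mcP=\{1,\dots,M\}$, and group the elements of $\mcU$ by their order $l=2,\dots,M$. We use the classical formulas for cyclotomic polynomials. Over the primitive $l$th roots of unity, the product of the $|1-\eta|$ lies between $1$ and $l$. The product of the $|1-r^2\eta|$ is a product of factors $(1-r^{2i})^{\pm1}$ with distinct $i\geq1$, so it is bounded above and below uniformly in $l$. Hence $\log\Omega=\#\mcU\cdot\log\rho+O(M\log M)$. The number $\#\mcU+1$ is the sum of Euler's totient over $1,\dots,M$, which equals $3M^2/\pi^2+O(M\log M)$ (Hardy and Wright 1979, Theorem 330).\eop

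\begin{thebibliography}{99}
{\small

\bibitem{Ak13}
Aknouche A. (2013)
Knife edge effect in strong periodic autoregressions.
Preprint, as cited in Dehay (2015).

\bibitem{An59}
Anderson T.W. (1959)
On asymptotic distributions of estimates of parameters of stochastic difference equations.
\emph{Ann. Math. Statist.} 30: 676--687.

\bibitem{Bl26}
Blumensaat K.S. (2026)
Asymptotics of an explosive autoregression under dependence.
arXiv:2606.09531.

\bibitem{CL04}
Cai T.T., Low M.G. (2004)
Minimax estimation of linear functionals over nonconvex parameter spaces.
\emph{Ann. Statist.} 32: 552--576.

\bibitem{De15}
Dehay D. (2015)
Limiting distributions for explosive PAR(1) time series with strongly mixing innovation.
arXiv:1501.02151.

\bibitem{LM94}
de Luca A., Mignosi F. (1994)
Some combinatorial properties of Sturmian words.
\emph{Theoret. Comput. Sci.} 136: 361--385.

\bibitem{Du70}
Duren P.L. (1970)
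\emph{Theory of $H^p$ Spaces}.
Academic Press, New York.

\bibitem{FW65}
Fine N.J., Wilf H.S. (1965)
Uniqueness theorems for periodic functions.
\emph{Proc. Amer. Math. Soc.} 16: 109--114.

\bibitem{FP04}
Franses P.H., Paap R. (2004)
\emph{Periodic Time Series Models}.
Oxford University Press, Oxford.

\bibitem{GNP06}
Gardner W.A., Napolitano A., Paura L. (2006)
Cyclostationarity: half a century of research.
\emph{Signal Processing} 86: 639--697.

\bibitem{HW79}
Hardy G.H., Wright E.M. (1979)
\emph{An Introduction to the Theory of Numbers}, 5th edition.
Oxford University Press, Oxford.

\bibitem{IR78}
Ibragimov I.A., Rozanov Y.A. (1978)
\emph{Gaussian Random Processes}.
Springer-Verlag, New York.

\bibitem{JN20}
Juditsky A., Nemirovski A. (2020)
Near-optimal recovery of linear and $N$-convex functions on unions of convex sets.
\emph{Inf. Inference} 9: 423--453. arXiv:1804.00355.

\bibitem{KP90}
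Koul H.L., Pflug G.Ch. (1990)
Weakly adaptive estimators in explosive autoregression.
\emph{Ann. Statist.} 18: 939--960.

\bibitem{SHG12}
Sun Y., Hart J.D., Genton M.G. (2012)
Nonparametric inference for periodic sequences.
\emph{Technometrics} 54: 83--96.

\bibitem{TV18}
Tenneti S.V., Vaidyanathan P.P. (2018)
Minimum data length for integer period estimation.
\emph{IEEE Trans. Signal Process.} 66: 2733--2745.

\bibitem{VdV98}
Van der Vaart A.W. (1998)
\emph{Asymptotic Statistics}.
Cambridge University Press, Cambridge.

\bibitem{VL14}
Vogt M., Linton O. (2014)
Nonparametric estimation of a periodic sequence in the presence of a smooth trend.
\emph{Biometrika} 101: 121--140.

\bibitem{Wh58}
White J.S. (1958)
The limiting distribution of the serial correlation coefficient in the explosive case.
\emph{Ann. Math. Statist.} 29: 1188--1197.
}
\end{thebibliography}
\end{document}
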